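\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ang}{\operatorname{angle}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Simple Polynomial Time Approximation Schemes\\ for Target Tracking with Cameras on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibson, Kanade, Krohn and Varadarajan gave quasi-polynomial time approximation schemes for two problems of assigning $2n$ collinear cameras in pairs to $n$ targets. We give short proofs of both theorems, with polynomial running times. Maximizing the sum of tracking angles reduces exactly to two bipartite matchings. The sum of aspect ratios, for which a polynomial time scheme is already known, is minimized to within a factor $1+\eps$ by a dynamic program with $n^{O(1/\eps)}$ states, analyzed by a single induction.
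\end{abstract}

\section{Introduction}

One camera reveals the direction of a target, and two cameras reveal its position. How accurately they do so depends on the triangle that they form with the target. When many targets must be tracked at once, we have to decide which two cameras watch which target. This is the \textit{Focus of Attention} problem. We consider the case in which the cameras stand on a line.

There are two standard measures for a target $t$ watched by cameras $x$ and $y$. The \textit{aspect ratio} is the distance from $t$ to the camera line divided by the distance between $x$ and $y$. The \textit{tracking angle} is $\ang(xty)$. They lead to the following problems.

\medskip
\noindent
INPUT: A set $C$ of $2n$ distinct points (cameras) on a horizontal line $l$, and a set $T$ of $n$ points (targets) above $l$.\\
FEASIBLE SOLUTION: A partition of $C$ into $n$ pairs, one for each target.\\
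MEASURE: The sum of the $n$ tracking angles, or the sum of the $n$ aspect ratios.\\
GOAL: Maximize the first sum (MAXSUMOFANGLES), or minimize the second (MINSUMOFRATIOS).

\medskip
A target below $l$ may be reflected in $l$, since this changes neither measure. Earlier work on MAXSUMOFANGLES assumes that no possible tracking angle exceeds $90^\circ$, so that a larger angle is closer to the ideal right angle. Our proof does not use this assumption.

\paragraph{Related Work.}
Isler et al.~\cite{ikst05} introduced the Focus of Attention problem. For MINSUMOFRATIOS they gave a $2$-approximation, and a polynomial time approximation scheme (PTAS) for equally spaced cameras. Gfeller et al.~\cite{gmsvw08} obtained the same two guarantees for MAXSUMOFANGLES.

Gibson et al.~\cite{gkkv09} allowed arbitrary spacing. Their two theorems give, for every fixed $0<\eps<1$, a $(1-\eps)$-approximation for MAXSUMOFANGLES and a $(1+\eps)$-approximation for MINSUMOFRATIOS in quasi-polynomial time. Both algorithms cut the line into buckets and guess how many optimal pairs join each two buckets. The proof for angles has four stages of guessing and uses a geometric lemma to handle pairs that are sensitive to rounding. The proof for ratios recurses around the median baseline. It re-pairs the cameras of short, medium and long pairs, and bounds the error that builds up through the recursion.

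Goossens et al.~\cite{gpsw16} then proved that MINSUMOFRATIOS is strongly NP-hard and has a PTAS. The existence of a PTAS for this problem is therefore their result, and what we offer is a short proof. We did not have the full text of their paper, so our comparisons of individual proof steps refer to~\cite{gkkv09}.

\paragraph{Our Contribution and Techniques.}
We prove both theorems of~\cite{gkkv09}, with polynomial in place of quasi-polynomial time. Running times refer to rational inputs of total bit length $N$.

For MAXSUMOFANGLES no discretization is needed. A tracking angle splits into a part that depends only on the target and its left camera, and a part that depends only on the target and its right camera. Two independent matchings therefore give an exact optimum. Allowing for the numerical evaluation of the angles, we get a $(1-\eps)$-approximation in time polynomial in $N$ and $\log(1/\eps)$. We have not seen this observation in earlier work.

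For MINSUMOFRATIOS we get a $(1+\eps)$-approximation in time $n^{O(1/\eps)}N^{O(1)}$. We serve the targets in order of distance from $l$. A partial solution is summarized by a histogram of the cameras it has used, with $O(1/\eps)$ buckets of equal width, and we keep the cheapest partial solution for each histogram. The instance is never rounded or split, and all pairs are treated alike. Each target pays for the bucket width once, when it is served, so there is no accumulated error to bound.

Several ingredients are borrowed. The two exchange arguments of Section~\ref{sec:prelims} come from~\cite{ikst05,gmsvw08}, and we include their proofs. Counting cameras by buckets appears in~\cite{ikst05,gmsvw08,gkkv09}. Keeping one of many similar states of a dynamic program is a classical device; see Ibarra and Kim~\cite{ik75} and Woeginger~\cite{w00}. States made of a varying scale and a vector of counts were used in scheduling by Hochbaum and Shmoys~\cite{hs88} and by Epstein and Sgall~\cite{es04}.

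\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} fixes notation and puts optimal solutions in a normal form. Section~\ref{sec:maxsum} treats angles and Section~\ref{sec:minsum} treats ratios.

\section{Preliminaries and Notation}
\label{sec:prelims}

We assume $n\ge2$ and $0<\eps<1$. Identify $l$ with the real line and write the cameras as $c_1<\dots<c_{2n}$. Place the origin at the midpoint $M$ of $c_n$ and $c_{n+1}$. Then $C$ consists of a set $L$ of $n$ negative cameras and a set $R$ of $n$ positive cameras. The \textit{baseline} of a pair $x<y$ is $y-x$. Let $Z_i$ be the distance from target $t_i$ to $l$, and number the targets so that $Z_1\le\dots\le Z_n$.

A \textit{partial assignment} is a sequence $((x_1,y_1),\dots,(x_i,y_i))$ of pairs from $L\times R$ in which no camera occurs twice. The pair $(x_j,y_j)$ serves $t_j$. When $i=n$ we call the sequence an \textit{assignment}.

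\begin{lemma}[\cite{ikst05,gmsvw08}]
\label{lem:sides}
Each of the two problems has an optimal solution that is an assignment.
\end{lemma}

\begin{proof}
Suppose that an optimal solution has a pair on one side of $M$. Since $|L|=|R|$, it has both a pair $x<y$ in $L$ and a pair $x'<y'$ in $R$. Replace the first by $(x,x')$ and the second by $(y,y')$. We have $[x,y]\subset[x,x']$ and $[x',y']\subset[y,y']$, so no baseline or tracking angle decreases. The number of one-sided pairs drops by two, and we repeat until there are none.
\end{proof}

\begin{lemma}[\cite{ikst05}]
\label{lem:sorted}
MINSUMOFRATIOS has an optimal assignment whose baselines $b_i=y_i-x_i$ satisfy $b_1\le\dots\le b_n$.
\end{lemma}

\begin{proof}
Start with an optimal assignment. If $b_i>b_{i+1}$, exchanging the two pairs changes the sum of ratios by $(Z_{i+1}-Z_i)(1/b_i-1/b_{i+1})\le0$. Finitely many such exchanges sort the baselines.
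\end{proof}

\section{Maximizing the Sum of Angles}
\label{sec:maxsum}

For $x\in L$ and $y\in R$ the point $M$ lies between $x$ and $y$. Hence every target $t$ satisfies
\begin{equation}
\label{eq:split}
\ang(xty)=\ang(xtM)+\ang(ytM).
\end{equation}

\paragraph{The Algorithm.}
Join each target $t$ to each camera $c$ by an edge of weight $\ang(ctM)$. Compute a maximum-weight perfect matching between $T$ and $L$, and another between $T$ and $R$. Give each target the two cameras matched to it.

\paragraph{Running Time.}
The Hungarian method finds a maximum-weight perfect matching in $K_{n,n}$ with $O(n^3)$ additions, subtractions and comparisons. For rational weights it runs in polynomial time~\cite{law}. We call it twice.

\paragraph{Approximation Factor.}
An assignment is the same thing as a perfect matching between $T$ and $L$ together with a perfect matching between $T$ and $R$. By~\eqref{eq:split}, its sum of angles is the total weight of these two matchings. The algorithm therefore finds the best assignment, which is an optimal solution by Lemma~\ref{lem:sides}.

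The only loss comes from evaluating the weights. Some solution gives $c_1$ and $c_{2n}$ to $t_1$, so the optimal value satisfies
\[
\OPT\ \ge\ \sin\ang(c_1t_1c_{2n})\ =\ \frac{Z_1(c_{2n}-c_1)}{|t_1c_1|\,|t_1c_{2n}|}\ \ge\ \frac{Z_1(c_{2n}-c_1)}{|t_1c_1|^2+|t_1c_{2n}|^2}\ =:\ \lambda .
\]
Here $\lambda$ is a positive rational with $N^{O(1)}$ bits. Each weight is a difference of two arctangents of rationals, so it can be computed to within $\eps\lambda/(4n)$ in time polynomial in $N$ and $\log(1/\eps)$. The value of an assignment is a sum of $2n$ weights, and thus changes by at most $\eps\lambda/2$. The best assignment for the computed weights therefore has true value at least $\OPT-\eps\lambda\ge(1-\eps)\OPT$.

\begin{theorem}
For cameras on a line, MAXSUMOFANGLES can be solved exactly in $O(n^3)$ arithmetic operations, given the $2n^2$ angles $\ang(ctM)$. For a rational input of bit length $N$ and any $0<\eps<1$, a solution of value at least $(1-\eps)$ times the optimum can be found in time polynomial in $N$ and $\log(1/\eps)$.
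\end{theorem}

\section{Minimizing the Sum of Ratios}
\label{sec:minsum}

The cost of a partial assignment $P=((x_1,y_1),\dots,(x_i,y_i))$ is $\cost(P)=\sum_{j\le i}Z_j/(y_j-x_j)$. Let $k$ be the least even integer with $k\ge4+4/\eps$, so that $1-4/k\ge1/(1+\eps)$.

Let $w$ be a power of two, with negative exponents allowed. The \textit{$w$-buckets} are the intervals $[hw,(h+1)w)$ with $h\in\mathbb Z$. Buckets are nested: if $w'\le w$ are powers of two, then every $w$-bucket is a union of $w'$-buckets.

The \textit{scale} of a nonempty partial assignment is the least power of two $w$ such that all its cameras lie in $[-kw,kw)$. It exists because no camera is at the origin. The \textit{signature} of the partial assignment consists of its scale $w$ and the number of cameras it uses from each $w$-bucket.

\paragraph{The Algorithm.}
Algorithm~\ref{alg:ratios} builds assignments one pair at a time, and keeps one partial assignment per signature.

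\begin{algorithm}[ht]
\caption{}
\label{alg:ratios}
\begin{algorithmic}[1]
\STATE Let $\mathcal P_0$ contain only the empty sequence.
\FOR{$i=1,\dots,n$}
\STATE Form the \textit{candidates}: extend each $P\in\mathcal P_{i-1}$ by each pair in $L\times R$ whose two cameras are unused in $P$.
\STATE For each signature that occurs, put one cheapest candidate with that signature into $\mathcal P_i$.
\ENDFOR
\STATE Return a cheapest member of $\mathcal P_n$.
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
For each camera $c$, compute the least power of two $w$ with $c\in[-kw,kw)$. The scale of a partial assignment is the largest of these numbers over its cameras, so at most $2n$ scales occur. Given the scale, only $2k$ buckets can have a nonzero count, and each count is at most $n$. Thus
\[
|\mathcal P_i|\le 2n(n+1)^{2k}.
\]
Each member has at most $n^2$ extensions, so the algorithm forms $n^{O(1/\eps)}$ candidates in all. Each cost is a sum of at most $n$ aspect ratios, and so has $N^{O(1)}$ bits. The running time is $n^{O(1/\eps)}N^{O(1)}$.

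\paragraph{Approximation Ratio.}
Fix an optimal assignment $((x_1,y_1),\dots,(x_n,y_n))$ with baselines $b_1\le\dots\le b_n$, as in Lemma~\ref{lem:sorted}. Let $O_i$ consist of its first $i$ pairs.

\begin{lemma}
\label{lem:main}
For each $1\le i\le n$, some $P_i\in\mathcal P_i$ has the same signature as $O_i$ and satisfies $\cost(P_i)\le(1+\eps)\cost(O_i)$.
\end{lemma}

\begin{proof}
It suffices to find a candidate $Q$ in round $i$ with these two properties, since the algorithm keeps a candidate with the same signature and no greater cost. For $i=1$ take $Q=O_1$. Now let $i>1$, assume that $P_{i-1}$ exists, and let $w$ be the scale of $O_i$.

\smallskip
\noindent\textit{The candidate.}
The common scale of $P_{i-1}$ and $O_{i-1}$ is at most $w$. Their signatures agree and buckets are nested, so they use equally many cameras from every $w$-bucket. Hence they also leave equally many unused. Since $O_{i-1}$ uses neither $x_i$ nor $y_i$, there are cameras $x$ and $y$, unused in $P_{i-1}$, that lie in the $w$-buckets of $x_i$ and $y_i$ respectively. The origin is a bucket boundary, so $x\in L$ and $y\in R$. Let $Q$ be $P_{i-1}$ followed by $(x,y)$.

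\smallskip
\noindent\textit{Its signature.}
By construction, $Q$ and $O_i$ use equally many cameras from every $w$-bucket. As $k$ is even, both $[-kw,kw)$ and $[-kw/2,kw/2)$ are unions of $w$-buckets. The first interval contains all cameras of $O_i$ and the second does not, so the same holds for $Q$. Thus $Q$ has scale $w$, and its signature is that of $O_i$.

\smallskip
\noindent\textit{Its cost.}
Some pair $(x_j,y_j)$ with $j\le i$ has a camera outside $[-kw/2,kw/2)$. Since $x_j<0<y_j$, this gives $kw/2\le b_j\le b_i$. The cameras $x$ and $y$ are within $w$ of $x_i$ and $y_i$, so
\[
y-x\ \ge\ b_i-2w\ \ge\ \Bigl(1-\frac4k\Bigr)b_i\ \ge\ \frac{b_i}{1+\eps}.
\]
Therefore
\[
\cost(Q)=\cost(P_{i-1})+\frac{Z_i}{y-x}\le(1+\eps)\Bigl(\cost(O_{i-1})+\frac{Z_i}{b_i}\Bigr)=(1+\eps)\cost(O_i).\qedhere
\]
\end{proof}

Every member of $\mathcal P_n$ is a feasible solution, and $O_n$ is optimal. The case $i=n$ of Lemma~\ref{lem:main} thus gives the second theorem.

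\begin{theorem}
For cameras on a line and any $0<\eps<1$, Algorithm~\ref{alg:ratios} returns a solution of MINSUMOFRATIOS of cost at most $(1+\eps)$ times the optimum. On a rational input of bit length $N$ it runs in time $n^{O(1/\eps)}N^{O(1)}$.
\end{theorem}

\end{document}
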